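\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dm}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmin}{\underline{\tau}}

\title{An Exact Worst-Case Analysis of the Convergence of Algorithms under Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence guarantees are usually proved for an undisturbed algorithm and then relied on for a disturbed one. Er, Trimpe and Muehlebach showed that the nominal rate carries over if the updates are Lipschitz and the constant in the nominal guarantee drops to one after finitely many steps. This article removes both hypotheses. For any nominal guarantee, modulus of continuity and sequence of disturbance sizes, a scalar recursion bounds the disturbed error. For errors measured in norm, it gives the exact worst case at every iteration. We deduce that, without the finite-step hypothesis, a Lipschitz algorithm keeps its rate up to a stretched-exponential factor, and we find the optimal constant in the exponent. We also give a necessary and sufficient condition for the absence of any loss, the asymptotically optimal disturbance gain, and the exact smoothness threshold at which the finite-step hypothesis becomes unnecessary. The results are applied to inexact gradient descent, algorithms with polynomial rates, and quantized iterations.
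\end{abstract}

\section{Introduction}

Rounding, inexact subproblem solutions and limited communication all move an iterative algorithm off the trajectory for which it was analyzed. One would like to bound the resulting error from the known guarantee alone, without reopening its proof. Er, Trimpe and Muehlebach \cite[Theorem~3.1]{ETM} gave a general result of this kind. They consider a Lipschitz algorithm that converges at a given rate with an overshoot constant $c_0$, and they require that $c_0$ can be replaced by $1$ over every window of at least $K$ steps. They conclude that each disturbance is forgotten at the nominal rate. Their proof gives a gain exponential in $K$.

This leaves open what a nominal guarantee implies by itself, and whether the hypotheses and the gain are the right ones. We answer these questions by computing the worst case exactly (Theorem~\ref{thm:main}). The computation needs no finite-step condition and no Lipschitz continuity. For a linear rate $\tau$, a Lipschitz constant $L>\tau$ and an overshoot $c_0>1$, it shows that a disturbance of age $m$ has the weight
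\[
\tau^m\exp\sqrt{8\,m\,\log c_0\,\log(L/\tau)},
\]
and that the number $8$ cannot be lowered (Theorem~\ref{thm:kernel}). The extra factor can be replaced by a constant throughout the Lipschitz class exactly when the overshoot is at most one for a single window length (Theorem~\ref{thm:iff}). For algorithms that are differentiable at the equilibrium, the dividing line is a Dini condition (Theorem~\ref{thm:dini}).

Section~\ref{sec:app} develops three applications.

\textbf{Application: Inexact Gradient Descent.} The stretched-exponential loss occurs for gradient descent on a smooth, strongly convex function of one variable. In this example no continuous Lyapunov function certifies the nominal rate.

\textbf{Application: Polynomial Rates.} With step sizes of order $1/k$, polynomial rates survive up to a subpolynomial factor. With a fixed Lipschitz constant above one, even exponentially decaying disturbances change the worst-case exponent, which we compute.

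\textbf{Application: Time-Invariant and Quantized Iterations.} Our assumptions admit time-invariant algorithms with sublinear rates, as well as discontinuous updates. We find the exact error floor for a class that has both features.

\subsection{Related Work}
The closest result is \cite[Theorem~3.1]{ETM}, which we restate in Section~\ref{sec:nominal}. It belongs to the theory of input-to-state stability \cite{JW}, and its finite-step hypothesis is related to finite-step Lyapunov functions \cite{GW}. Gr\"une \cite{G1,G2} characterized prescribed decay rates and gains by possibly discontinuous Lyapunov functions. Jagt and Peet \cite{JP1,JP2} recently developed converse theorems that capture the exact rate of an undisturbed differential equation; in \cite{JP2}, continuity is obtained at an arbitrarily small cost in the rate. Farzin, Braun and Shames \cite{FBS} transfer decay rates to perturbed algorithms, given a locally Lipschitz Lyapunov function with the desired rate. Rates for inexact nonexpansive iterations appear in \cite{LFP}. Ho et al.\ \cite{Ho} obtain the tight order of the error for slowly converging nonexpansive operators.

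Several of our tools are classical. Comparing a disturbed trajectory with nominal trajectories restarted along it is standard in numerical dynamics \cite{SH,G2}, and a similar argument is used in \cite{Ho}. Our extremal maps are one-sided versions of McShane's extension formula \cite{McS}. Conditions of Dini type are familiar from the study of exact geometric rates for undisturbed scalar iterations \cite{Sen,DF}, and the positive half of Theorem~\ref{thm:dini} is a variation-of-constants argument in that tradition. To our knowledge, the exactness of optimized restarting is new, as are the optimal constants and the necessity statements below.

\textbf{Outline:} Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states the results, and Section~\ref{sec:proof} proves them, except for Theorem~\ref{thm:dini}, which is proved in Appendix~\ref{app:dini}. Section~\ref{sec:app} contains the applications and Section~\ref{sec:concl} concludes.

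\section{Preliminaries and Problem Setup}\label{sec:prelim}

\subsection{Definitions}
Let $|\cdot|$ be a norm on $\R^d$. As in \cite{ETM}, the nominal and the disturbed algorithm are
\[
x_{k+1}=f_k(x_k),\qquad z_{k+1}=g_k(z_k,e_k),\qquad g_k(\cdot,0)=f_k .
\]
We write $\phi_{k,n}=f_{n-1}\circ\dots\circ f_k$ for the nominal flow from time $k$ to time $n$, with $\phi_{k,k}$ the identity. Coordinates are chosen so that the target point is $x_\ast=0$. We put $[s]_+=\max\{s,0\}$.

\begin{assumption}\label{ass:mod}
For every $k\ge0$ there is a nondecreasing subadditive function $\omega_k:[0,\infty)\to[0,\infty)$ with $\omega_k(0)=0$ such that $|f_k(x)-f_k(y)|\le\omega_k(|x-y|)$ for all $x,y$.
\end{assumption}

\begin{assumption}\label{ass:dist}
There are numbers $\eps_k\ge0$ with $|g_k(z_k,e_k)-f_k(z_k)|\le\eps_k$ for all $k\ge0$.
\end{assumption}

Assumption~\ref{ass:mod} covers Lipschitz and H\"older maps. It also covers some discontinuous maps: an $L$-Lipschitz map followed by a quantizer with error at most $Q/2$ admits $\omega_k(s)=Ls+Q$ for $s>0$. If $g_k$ is $L_{\mathrm ek}$-Lipschitz in $e$, as in \cite{ETM}, then Assumption~\ref{ass:dist} holds with $\eps_k=L_{\mathrm ek}|e_k|$.

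\subsection{Nominal Convergence of Algorithms}\label{sec:nominal}

\begin{definition}\label{def:D}
The error of a state $x$ is $D(x)=\dm(x,0)$, where $\dm$ is a pseudometric with $\dm(x,y)\le L_\dm|x-y|$. The \emph{norm case} is $\dm(x,y)=|x-y|$ and $L_\dm=1$.
\end{definition}

\begin{assumption}\label{ass:conv}
For all $0\le k<n$ there is a nondecreasing function $\beta_{k,n}:[0,\infty)\to[0,\infty)$ with $\beta_{k,n}(0)=0$ such that $D(\phi_{k,n}(x))\le\beta_{k,n}(D(x))$ for all $x$.
\end{assumption}

We call $(\omega,\eps,\beta)$ the \emph{data}, and we call a system \emph{admissible} if it satisfies these three assumptions. Given rates $\tau(i)>0$ and Lipschitz constants $L_i>0$, we set
\[
\rho_{k,n}=\prod_{i=k}^{n-1}\tau(i),\qquad \Lambda_{k,n}=\prod_{i=k}^{n-1}\frac{L_i}{\tau(i)} .
\]

The setting of \cite{ETM} has $\omega_k(s)=L_fs$, a nondecreasing sequence $\tau$, and the two conditions
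\begin{align}
D(\phi_{k,n}(x))&\le c_0\,\rho_{k,n}D(x)&&\text{for all }n\ge k,\label{eq:R}\\
D(\phi_{k,n}(x))&\le \rho_{k,n}D(x)&&\text{for all }n\ge k+K,\label{eq:F}
\end{align}
for all $k$ and $x$. Throughout, $c_0\ge1$. Theorem~3.1 of \cite{ETM} states that, for $z_0$ in a compact set,
\begin{equation}\label{eq:B}
D(z_n)\le C\rho_{0,n}D(z_0)+L_V\sum_{j=0}^{n-1}\rho_{j+1,n}\,\eps_j\qquad\text{for all }n
\end{equation}
holds with $C=c_0$ and some $L_V$. The proof gives $L_V=L_\dm(L_f/\tau(0))^K$.

The next example satisfies \eqref{eq:R} but not \eqref{eq:F}. We return to it in Section~\ref{sec:gd}.

\begin{example}\label{ex:gd}
Let $0<\tau<L<1$, $\Lambda=L/\tau$, and $q=\tau^{-1/P}$ for an integer $P\ge1$. Define an odd function $T$ by
\[
T(x)=\min\{q^{i+1},\,q^i+\Lambda(x-q^i)\}\qquad\text{for }x\in[q^i,q^{i+1}],\ i\in\mathbb Z,
\]
and let $f=\tau T$. The map $f$ is nondecreasing and $L$-Lipschitz. Hence $f(x)=x-\ell'(x)$ is a gradient step for a $1$-smooth and $(1-L)$-strongly convex function $\ell$. Since $T(\tau x)=\tau T(x)$, we have $f^m=\tau^mT^m$. Since $T$ maps each interval $[q^i,q^{i+1}]$ into itself, \eqref{eq:R} holds in the norm case with rate $\tau$ and $c_0=q$. Condition \eqref{eq:F} fails for every $K$, because $T^m(x)>x$ for $x\in(1,q)$ and $m\ge1$.
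\end{example}

\section{Main Results}\label{sec:main}

Define the accumulated deviation by
\[
S_{k,k}(s)=s,\qquad S_{k,n+1}(s)=\omega_n(S_{k,n}(s))+\eps_n .
\]
For $R\ge0$, set $U_0=u_0=R$ and
\begin{align}
U_n&=\min_{0\le k<n}\big\{\beta_{k,n}(U_k)+L_\dm S_{k,n}(0)\big\},\label{eq:U}\\
u_n&=\min_{0\le k<n}\ \inf_{0\le r\le u_k}\big\{\beta_{k,n}(r)+S_{k,n}(u_k-r)\big\}.\label{eq:u}
\end{align}

\begin{theorem}\label{thm:main}
Let the data and $R\ge0$ be arbitrary.
\begin{enumerate}
\item[(i)] Every admissible system with $D(z_0)\le R$ satisfies $D(z_n)\le U_n$ for all $n$. In the norm case it satisfies $|z_n|\le u_n$ for all $n$.
\item[(ii)] In the norm case, $u_n$ is the exact worst case. There are nondecreasing maps $f_k:\R\to\R$ satisfying Assumptions~\ref{ass:mod} and~\ref{ass:conv} for which the trajectory $z_0=R$, $z_{k+1}=f_k(z_k)+\eps_k$ has $z_n=u_n$ for all $n$.
\item[(iii)] Suppose that $\omega_k$ does not depend on $k$ and that $\beta_{k,n}$ depends only on $n-k$. Then, for every $H$, an admissible system with time-invariant nominal dynamics on $\R^{H+1}$ has $|z_n|=u_n$ for all $n\le H$, in the maximum norm. If $\omega$ and $\beta$ are linear, the same holds in the Euclidean norm.
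\end{enumerate}
\end{theorem}

\begin{remark}
By (ii), no argument that uses only the data can improve \eqref{eq:u}. Exactness refers to the class of all admissible systems; a particular algorithm may do better. For a general pseudometric we claim only the upper bound.
\end{remark}

\subsection{Extension to Persistent Overshoot}
We first drop \eqref{eq:F}, together with the monotonicity of $\tau$ and the uniformity of the Lipschitz constants. The condition $L_k\ge\tau(k)$ below can always be met by increasing $L_k$.

\begin{theorem}\label{thm:kernel}
Let $f_k$ be $L_k$-Lipschitz with $L_k\ge\tau(k)$, and let Assumption~\ref{ass:dist} and \eqref{eq:R} hold. Put
\[
\Psi_{k,n}=\exp\sqrt{8\log c_0\,\log\Lambda_{k,n}} .
\]
Then, for all $z_0$ and $n$,
\begin{equation}\label{eq:kernel}
D(z_n)\le c_0\,\Psi_{0,n}^{1/2}\rho_{0,n}D(z_0)+L_\dm\sum_{j=0}^{n-1}\Psi_{j+1,n}\,\rho_{j+1,n}\,\eps_j .
\end{equation}
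Now fix any $c_0>1$ and any constants $\tau\in(0,1)$ and $L>\tau$. Put $a=\log c_0$ and $b=\log(L/\tau)$, and consider the norm case with $z_0=0$.
\begin{enumerate}
\item[(i)] If $8$ is replaced by any $\kappa\in(0,8)$, then \eqref{eq:kernel} fails for some admissible system and some $n$, even after multiplying its right-hand side by an arbitrary constant.
\item[(ii)] For $\eps_j=\tau^{j+1}$, the worst-case error is $u_n=\Theta\big(\sqrt n\,\exp(\sqrt{2abn})\,\tau^n\big)$.
\end{enumerate}
\end{theorem}

In the situation of (ii), the bound \eqref{eq:B} would give $O(n\tau^n)$. The loss is therefore larger than every polynomial, although it leaves the exponential rate intact.

\subsection{Relation to the Finite-Step Condition}
To determine when \eqref{eq:B} itself holds, we let the overshoot depend on the window length. Write
\[
\Gamma_K(\lambda)=\frac1K\sum_{i=0}^{K-1}\lambda^i .
\]

\begin{theorem}\label{thm:iff}
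Let $\omega_k(s)=L_fs$ and $\beta_{k,n}(r)=c(n-k)\rho_{k,n}r$, where $0<c(m)\le c_0$ and $\tau(k)\ge\tmin>0$. Put $\Lambda=\max\{1,L_f/\tmin\}$.
\begin{enumerate}
\item[(i)] If $c(K)\le1$ for one $K\ge1$, then every admissible system satisfies \eqref{eq:B} for all $z_0$, with either of the pairs
\[
(C,L_V)=\big(c_0,\ L_\dm\Lambda^{K-1}\big),\qquad (C,L_V)=\big(c_0^2,\ c_0L_\dm\Gamma_K(\Lambda)\big).
\]
\item[(ii)] If $c(m)>1$ for all $m\ge1$ and $\sup_k\tau(k)<L_f$, then there is an admissible scalar system in the norm case, with $\eps_j=\rho_{0,j+1}$, that violates \eqref{eq:B} for every $C$ and $L_V$.
\item[(iii)] Let $\tau(k)=\tmin<L_f$ and $c_0>1$. Let $c(m)=c_0$ for $m<K$ and $c(m)=1$ for $m\ge K$, as in \eqref{eq:R}--\eqref{eq:F}. Let $L_V^\ast$ be the infimum of the gains for which \eqref{eq:B} holds, with some $C$, for all $\eps$ and all admissible systems in the norm case. Then
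\[
\Big(1+\frac{c_0\Lambda}{K(\Lambda-1)}\Big)^{-1}c_0\Gamma_K(\Lambda)\le L_V^\ast\le c_0\Gamma_K(\Lambda).
\]
\end{enumerate}
\end{theorem}

The first pair in (i) contains \cite[Theorem~3.1]{ETM}, under weaker hypotheses. Part (ii) shows that even $c(m)\downarrow1$ is insufficient, however fast the convergence. By (iii), the optimal gain under the hypotheses of \cite{ETM} is asymptotic to $c_0\Lambda^K/(K(\Lambda-1))$ as $K\to\infty$. The gain $\Lambda^K$ can thus be reduced by a factor of order $K$, and no further.

\subsection{Extension to Differentiable Dynamics}
Smoothness at the equilibrium can take the place of \eqref{eq:F}.

\begin{assumption}\label{ass:smooth}
We have $0<\tmin\le\tau(k)\le1$. There are constants $p\ge1$ and $\mu,M>0$, matrices $A_k$, and a bounded, continuous, nondecreasing function $\chi$ with $\chi(0)=0$, such that for all $x,y$ and $r=\max\{|x|,|y|\}$,
\begin{gather}
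D(x)\ge\mu|x|^p,\qquad |D(x)-D(y)|\le Mr^{p-1}|x-y|,\label{eq:order}\\
|f_k(x)-f_k(y)-A_k(x-y)|\le(1-\tau(k))\,\chi(r)\,|x-y|.\label{eq:lin}
\end{gather}
\end{assumption}

Here \eqref{eq:order} replaces the norm bound in Definition~\ref{def:D}. It holds with $p=1$ for the norm, and with $p=2$ for the optimality gap of a function with Lipschitz gradient and quadratic growth around its minimizer.

\begin{theorem}\label{thm:dini}
\begin{enumerate}
\item[(i)] Let Assumptions~\ref{ass:dist} and~\ref{ass:smooth} and condition \eqref{eq:R} hold, and let $\int_0^1\chi(r)\,dr/r<\infty$. Then for every $R>0$ there is $L_V$ such that \eqref{eq:B} holds with $C=c_0$ whenever $|z_0|\le R$ and $\eps_k\le R(1-\tau(k))$ for all $k$.
\item[(ii)] Let $\chi$ be as in Assumption~\ref{ass:smooth}, with $\int_0^1\chi(r)\,dr/r=\infty$. Let $\tau\in(0,1)$ and $c_0>1$. Then gradient descent on some smooth, strongly convex function $\ell\in C^2(\R)$ satisfies Assumption~\ref{ass:smooth} and \eqref{eq:R} in the norm case, and has a trajectory with bounded disturbances that violates \eqref{eq:B} for every $C$ and $L_V$.
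\end{enumerate}
\end{theorem}

In particular, take a time-invariant Lipschitz algorithm with a linear rate in norm, whose derivative is H\"older continuous near the equilibrium. For bounded initial states and disturbances, the conclusion of \cite[Theorem~3.1]{ETM} then holds without \eqref{eq:F}.

\subsection{Relation to Input-to-State Stability}
For constant $\tau<1$ and $L$, the weights in \eqref{eq:kernel} are summable, so \eqref{eq:kernel} is an input-to-state stability estimate with linear gain. Since $\sqrt{8abm}\le\eta m+2ab/\eta$ for all $\eta>0$, it implies such an estimate at every slower exponential rate simultaneously.

The applications in \cite{ETM} enforce \eqref{eq:F} by slowing the rate. With the rate $\tau c_0^{1/K}$ and with $K$ tuned to the horizon $n$, that device bounds the error in Theorem~\ref{thm:kernel}(ii) by $\tau^n\exp((2+o(1))\sqrt{abn})$. The true constant is $\sqrt2$. For polynomial rates, slowing may not produce \eqref{eq:F} at all; see Section~\ref{sec:poly}.

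\section{Proof of the Main Results}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:main}}
The upper bound comes from restarting the nominal algorithm near the disturbed trajectory.

\begin{lemma}\label{lem:restart}
For an admissible system, if $k<n$ and $|z_k-y|\le s$, then
\[
D(z_n)\le\beta_{k,n}(D(y))+L_\dm S_{k,n}(s).
\]
\end{lemma}
\begin{proof}
For $j\ge k$, Assumptions~\ref{ass:mod} and~\ref{ass:dist} give
\[
|z_{j+1}-\phi_{k,j+1}(y)|\le\omega_j(|z_j-\phi_{k,j}(y)|)+\eps_j .
\]
By induction, $|z_n-\phi_{k,n}(y)|\le S_{k,n}(s)$. Now apply the triangle inequality for $\dm$ and Assumption~\ref{ass:conv}.
\end{proof}

For the lower bound, we make every nominal trajectory fall below $(u_n)$ as fast as the modulus permits.

\begin{proposition}\label{prop:extremal}
The maps
\begin{equation}\label{eq:extremal}
f_k(x)=\Big[u_{k+1}-\eps_k-\omega_k\big([u_k-x]_+\big)\Big]_+,\qquad x\in\R,
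\end{equation}
are nondecreasing, satisfy Assumptions~\ref{ass:mod} and~\ref{ass:conv} in the norm case, and have $f_k(u_k)+\eps_k=u_{k+1}$.
\end{proposition}
\begin{proof}
Every candidate for $u_{k+1}$ in \eqref{eq:u} is at least $\eps_k$. The candidate with restart time $k$ and $r=0$ equals $\omega_k(u_k)+\eps_k$. Thus
\[
0\le u_{k+1}-\eps_k\le\omega_k(u_k).
\]
It follows that $f_k(u_k)=u_{k+1}-\eps_k$ and that $f_k(x)=0$ for $x\le0$.

The map $f_k$ is nondecreasing because $\omega_k$ is. Monotonicity and subadditivity give $|\omega_k(s)-\omega_k(t)|\le\omega_k(|s-t|)$. Since $[\cdot]_+$ is $1$-Lipschitz, Assumption~\ref{ass:mod} follows.

It remains to check Assumption~\ref{ass:conv}. For $x\le0$ we have $\phi_{k,n}(x)=0$. Let $x>0$, and put $r=\min\{x,u_k\}$, $x_n=\phi_{k,n}(x)$ and $s_n=S_{k,n}(u_k-r)$. We claim that
\begin{equation}\label{eq:claim}
0\le x_n\le[u_n-s_n]_+\qquad\text{for all }n>k.
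\end{equation}
For $n=k+1$ the upper bound is an equality. Suppose that \eqref{eq:claim} holds at $n$. If $x_n=0$, then $x_{n+1}=0$. Otherwise $u_n-x_n\ge s_n$, and
\[
x_{n+1}\le[u_{n+1}-\eps_n-\omega_n(s_n)]_+=[u_{n+1}-s_{n+1}]_+ .
\]
This proves \eqref{eq:claim}. By \eqref{eq:u}, $u_n-s_n\le\beta_{k,n}(r)\le\beta_{k,n}(x)$. Hence $|x_n|\le\beta_{k,n}(|x|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) We use induction on $n$. Lemma~\ref{lem:restart} with $y=z_k$ and $s=0$ gives $D(z_n)\le U_n$. In the norm case, let $|z_k|\le u_k$ and $0\le r\le u_k$. Put $y=z_k$ if $|z_k|\le r$, and $y=rz_k/|z_k|$ otherwise. Then $|y|\le r$ and $|z_k-y|\le u_k-r$. Applying the lemma and minimizing over $k$ and $r$ gives $|z_n|\le u_n$.

(ii) This is Proposition~\ref{prop:extremal}.

(iii) With the maps \eqref{eq:extremal}, set
\[
F(x^0,\dots,x^H)=\big(0,f_0(x^0),\dots,f_{H-1}(x^{H-1})\big).
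\]
Coordinate $k+m$ of $F^m(x)$ is $\phi_{k,k+m}(x^k)$, and the coordinates with index below $m$ vanish. The scalar estimates, applied to each coordinate, give Assumptions~\ref{ass:mod} and~\ref{ass:conv} in the maximum norm. For linear data, squaring and summing gives them in the Euclidean norm. Start from $(R,0,\dots,0)$ and add $\eps_k$ to coordinate $k+1$ at step $k<H$. Then coordinate $n$ of $z_n$ equals $u_n$, and the other coordinates vanish.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kernel}}
We first normalize the recursion for linear data. Put
\[
w_j=\frac{\eps_j}{\rho_{0,j+1}},\qquad W_{k,n}=\sum_{j=k}^{n-1}\Lambda_{j+1,n}w_j,\qquad v_n=\frac{u_n}{\rho_{0,n}} .
\]
In this notation, \eqref{eq:B} reads $D(z_n)/\rho_{0,n}\le CD(z_0)+L_V\sum_{j<n}w_j$. A partition $0=k_0<\dots<k_N=n$ divides $\{0,\dots,n-1\}$ into the \emph{blocks} $\{k_{i-1},\dots,k_i-1\}$.

\begin{lemma}\label{lem:linear}
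Let $\omega_k(s)=L_ks$ and $\beta_{k,n}(r)=c_{k,n}\rho_{k,n}r$. For every admissible system and every partition,
\begin{equation}\label{eq:part}
\frac{D(z_n)}{\rho_{0,n}}\le\Big(\prod_{i=1}^Nc_{k_{i-1},k_i}\Big)D(z_0)+L_\dm\sum_{i=1}^N\Big(\prod_{t=i+1}^Nc_{k_{t-1},k_t}\Big)W_{k_{i-1},k_i}.
\end{equation}
Moreover,
\begin{equation}\label{eq:v1}
v_n=\min_{k<n}\big\{\min\{c_{k,n},\Lambda_{k,n}\}\,v_k+W_{k,n}\big\}.
\end{equation}
If $R=0$, $L_k\ge\tau(k)$ for all $k$, and $c_{k,n}$ is nonincreasing in $n$, then
\begin{equation}\label{eq:v2}
v_n=\min_{k<n}\big\{c_{k,n}v_k+W_{k,n}\big\}.
\end{equation}
\end{lemma}
\begin{proof}
We have $S_{k,n}(s)/\rho_{0,n}=\Lambda_{k,n}s/\rho_{0,k}+W_{k,n}$. Applying Lemma~\ref{lem:restart} with $s=0$ on each block gives \eqref{eq:part}. The expression in \eqref{eq:u} is affine in $r$, so its infimum is attained at an endpoint. This gives \eqref{eq:v1}.

For \eqref{eq:v2} we use induction on $n$. We must show that each $\Lambda_{k,n}v_k+W_{k,n}$ is at least the right-hand side of \eqref{eq:v2}. For $k=0$ this holds because $v_0=0$. For $k\ge1$, write $v_k=c_{j,k}v_j+W_{j,k}$ with $j<k$. Then
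\[
\Lambda_{k,n}v_k+W_{k,n}=\Lambda_{k,n}c_{j,k}v_j+W_{j,n}\ge c_{j,n}v_j+W_{j,n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
\emph{The upper bound.} Let $a=\log c_0$. If $a=0$, apply \eqref{eq:part} with blocks of length one. Otherwise fix $n\ge1$ and put $s_j=\log\Lambda_{j+1,n}$ and $y_j=\sqrt{2s_j/a}$. These numbers are nonnegative and nonincreasing in $j$. We take as blocks the nonempty level sets of $j\mapsto\lfloor y_j\rfloor$.

Let $j$ lie in the block $\{k,\dots,k'-1\}$ of level $i$. At most $i$ blocks come after it, and
\[
\log\Lambda_{j+1,k'}=s_j-s_{k'-1}\le\tfrac a2(y_j^2-i^2).
\]
Since $i\le y_j<i+1$, the logarithm of the coefficient of $L_\dm w_j$ in \eqref{eq:part} is at most
\[
ai+\tfrac a2(y_j-i)(y_j+i)\le2ay_j=\sqrt{8as_j}.
\]
There are at most $1+y_0$ blocks. So the coefficient of $D(z_0)$ is at most $c_0\exp\sqrt{2as_0}\le c_0\Psi_{0,n}^{1/2}$. This proves \eqref{eq:kernel}.

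For the remaining claims let $\Lambda=L/\tau$, and number the blocks backwards from time $n$. Unrolling \eqref{eq:v2} shows that
\begin{equation}\label{eq:back}
v_n=\min_{0=m_0<\dots<m_N=n}\ \sum_{i=1}^Nc_0^{\,i-1}\,W_{n-m_i,\,n-m_{i-1}},
\end{equation}
where $N$ is free. By Theorem~\ref{thm:main}(ii), an admissible system attains this value.

\emph{Part (i).} Suppose that the bound holds with $\kappa<8$ and a constant factor $C'$. For a given $n$, choose $w_j=\exp(-\sqrt{\kappa ab(n-1-j)})$ for $j<n$. Then $v_n\le C'n$. Take a minimizer in \eqref{eq:back} and keep only the earliest index of block $i$. This gives
\[
a(i-1)+b(m_i-m_{i-1}-1)-\sqrt{\kappa ab\,m_i}\le\log(C'n).
\]
Put $\xi_i=bm_i/a$. For an integer $E\ge4$ with $E=O(\log n)$, we obtain
\begin{equation}\label{eq:xi}
i+\xi_i-\xi_{i-1}\le\sqrt{\kappa\xi_i}+E,\qquad1\le i\le N.
\end{equation}
Taking $i=N$ shows that $N=O(\sqrt n)$. Summing \eqref{eq:xi} gives
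\[
\xi_i\le i\big(\sqrt{\kappa\xi_i}+E\big)\le\tfrac12\xi_i+\tfrac12\kappa i^2+iE .
\]
Hence $\xi_i\le36E^2$ for $i\le\min\{2E,N\}$.

For $2E<i\le N$, put $t=i-E\ge5$ and $\theta=\kappa/4<2$. Since $\sqrt{\kappa\xi_i}\le t+\theta\xi_i/t$, inequality \eqref{eq:xi} yields $\xi_i-\xi_{i-1}\le\theta\xi_i/t$. Therefore
\[
\xi_i\le\Big(1+\frac{\theta}{t-\theta}\Big)\xi_{i-1}\le\exp\Big(\frac{\theta}{t-2}\Big)\xi_{i-1}.
\]
The sum of $1/(t-2)$ over these indices is at most $\log N$. Whether or not $N>2E$, we conclude that
\[
bn/a=\xi_N\le36E^2N^\theta=O\big(n^{\theta/2}\log^2n\big).
\]
This is false for large $n$, because $\theta<2$.

\emph{Part (ii).} Now $w_j=1$. With $l_i=m_i-m_{i-1}$, the sum in \eqref{eq:back} equals
\[
\sum_{i=1}^Nc_0^{\,i-1}\,\frac{\Lambda^{l_i}-1}{\Lambda-1}.
\]
Put $N_\ast=\sqrt{2bn/a}$, so that $aN_\ast=\sqrt{2abn}$.

For the upper bound, take $N=\lceil N_\ast\rceil$ and $l_i=\lceil a(N+1-i)/b\rceil$. These lengths add up to at least $aN^2/(2b)\ge n$, and we truncate the list at total length $n$. Each summand is at most $c_0^N\Lambda/(\Lambda-1)$. Hence $v_n=O(N_\ast\exp(aN_\ast))$.

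For the lower bound, use $(\Lambda^l-1)/(\Lambda-1)\ge\Lambda^{l-1}$ and the inequality of arithmetic and geometric means. Every partition with $N$ blocks costs at least
\[
\frac{N}{\Lambda\sqrt{c_0}}\exp\Big(\frac{aN}2+\frac{bn}N\Big)
=\frac{N}{\Lambda\sqrt{c_0}}\exp\Big(\frac{aN_\ast}2\Big(\frac N{N_\ast}+\frac{N_\ast}N\Big)\Big).
\]
If $N\ge N_\ast/2$, this is $\Omega(N_\ast\exp(aN_\ast))$. If $N<N_\ast/2$, the exponent is at least $5aN_\ast/4$, and the same bound follows from $\exp(aN_\ast/4)\ge aN_\ast/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iff}}
The lower bounds rest on the fact that short blocks become too expensive once enough error has accumulated.

\begin{lemma}\label{lem:growth}
In the setting of Theorem~\ref{thm:iff}, let $\lambda=L_f/\sup_k\tau(k)>1$. Suppose that $c(m)\ge1$ for all $m$ and $c(m)>1$ for $m<K$. If $R=0$ and $w_j=1$ for all $j$, then there is $n_0$ such that $v_n\ge\Gamma_K(\lambda)(n-n_0)$ for all $n$.
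\end{lemma}
\begin{proof}
Write $\Gamma_l=\Gamma_l(\lambda)$, which is at least one and nondecreasing in $l$. By \eqref{eq:v1}, for each $n\ge1$ there is $1\le l\le n$ with
\[
v_n\ge\min\{c(l),\lambda\}\,v_{n-l}+l\,\Gamma_l .
\]
By induction, $v_n\ge n$. Choose $\delta>0$ with $\min\{c(l),\lambda\}\ge1+\delta$ for all $l<K$, and choose $n_0$ with $\delta(n_0-K)\ge K\Gamma_K$.

The claim is trivial for $n\le n_0$. For $n>n_0$ we have $v_n\ge v_{n-l}+l\Gamma_K$. If $l\ge K$, this follows from $\Gamma_l\ge\Gamma_K$. If $l<K$, it follows from $\delta v_{n-l}\ge\delta(n_0-K)\ge l\Gamma_K$. Induction on $n$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
(i) For $t\in\{0,\dots,K-1\}$, apply \eqref{eq:part} to the partition whose interior points are the integers in $(0,n)$ congruent to $t$ modulo $K$. All blocks except possibly the first and the last have length $K$. The block containing $j$ ends at a time $k'$ with $k'-j-1\le(t-j-1)\bmod K$.

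If $t\equiv n$ modulo $K$, every block after the first has length $K$. This gives the first pair. For general $t$, the coefficient of $D(z_0)$ is at most $c_0^2$, and the coefficient of $w_j$ is at most $c_0L_\dm\Lambda^{(t-j-1)\bmod K}$. Averaging the $K$ inequalities gives the second pair.

(ii) Take $R=0$ and $w_j=1$. Lemma~\ref{lem:growth} applies for every $K$, so $v_n/n\to\infty$. For the system of Theorem~\ref{thm:main}(ii), the bound \eqref{eq:B} would give $v_n\le L_Vn$.

(iii) The upper bound follows from (i). For the lower bound write $\Gamma=\Gamma_K(\Lambda)$. Take $R=0$, a large integer $m$, and
\[
w_j=1\quad(j<m),\qquad w_m=c_0\Gamma m\Lambda^{1-K},\qquad w_j=0\quad(j>m).
\]
The recursion \eqref{eq:v2} applies. Lemma~\ref{lem:growth} gives $v_k\ge\Gamma(k-n_0)$ for $k\le m$, with $n_0$ independent of $m$.

Put $Z=\Gamma(m-K-n_0)$. We claim that $v_k\ge Z$ for all $k>m$. Consider a candidate $j<k$ in \eqref{eq:v2}. If $j\le m-K$, its value is at least $v_j+W_{j,m}\ge\Gamma(j-n_0)+\Gamma(m-j)\ge Z$. If $m-K<j\le m$, its value is at least $v_j\ge Z$. If $j>m$, the same holds by induction. This proves the claim.

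Now let $n=m+K$. A candidate $k\le m$ for $v_n$ costs at least $\Lambda^{K-1}w_m=c_0\Gamma m$. A candidate $k>m$ has $n-k<K$ and costs at least $c_0Z$. Thus $v_n\ge c_0Z$, and \eqref{eq:B} forces
\[
c_0\Gamma(m-K-n_0)\le L_V\,m\,(1+c_0\Gamma\Lambda^{1-K}).
\]
Let $m\to\infty$ and use $\Gamma\Lambda^{1-K}\le\Lambda/(K(\Lambda-1))$.
\end{proof}

\section{Applications to Learning Algorithms}\label{sec:app}

\subsection{Example: Inexact Gradient Descent}\label{sec:gd}
Consider Example~\ref{ex:gd} with gradient errors, that is, $z_{k+1}=z_k-\ell'(z_k)+\eps_k$ with $z_0\ge0$. The normalized iterates $y_k=z_k/\tau^k$ satisfy $y_{k+1}=T(y_k)+w_k$ and are nondecreasing. If $y_k\ge q^i$, then
\begin{equation}\label{eq:climb}
y_{k+1+t}\ge\min\{q^{i+1},\,q^i+\Lambda^tw_k\}\qquad\text{for all }t\ge0.
\end{equation}

It follows that $z_n/\tau^n\to\infty$ whenever infinitely many $\eps_k$ are positive, no matter how fast they decay.

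For $\eps_k=\tau^{k+1}$ we have $y_1\ge1$. By \eqref{eq:climb}, the passage from $q^i$ to $q^{i+1}$ takes at most $2+(i+1)a/b$ steps for $i\ge0$, where $a=\log q$ and $b=\log\Lambda$. Thus $y_n\ge q^I$ once $n\ge1+2I+aI(I+1)/(2b)$, which gives
\[
z_n=\Omega\big(\exp(\sqrt{2abn})\,\tau^n\big).
\]
A single strongly convex function therefore attains the worst case of Theorem~\ref{thm:kernel}(ii) up to a factor $O(\sqrt n)$.

This algorithm also has no rate-preserving Lyapunov function that is continuous in the state. Suppose that $V(k,\cdot)$ is continuous, $V(k,x)\ge|x|$, and $V(k+1,f(x))\le\tau V(k,x)$. Put $V_i=\inf_k\tau^{-k}V(k,\tau^kq^i)$, so that $q^i\le V_i<\infty$. Every $x\in(q^i,q^{i+1})$ has $T^m(x)=q^{i+1}$ for some $m$. Hence $\tau^{-k}V(k,\tau^kx)\ge V_{i+1}$. Letting $x\downarrow q^i$ gives $V_i\ge V_{i+1}$. So $V_0\ge q^i$ for all $i\ge0$, which is impossible.

\subsection{Example: Algorithms with Polynomial Rates}\label{sec:poly}
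Let \eqref{eq:R} hold with $\rho_{k,n}=((k+1)/(n+1))^\alpha$, where $\alpha>0$ and $c_0>1$.

Consider first $f_k(x)=x+F(x)/(k+1)$ with an $h$-Lipschitz field $F$, in the Euclidean norm case. Suppose that $x^\top F(x)>0$ for some $x$. For fixed $K$ and $k\to\infty$, we have $\phi_{k,k+K}(x)=x+(K/k)(F(x)+o(1))$, whose norm eventually exceeds $|x|$. So \eqref{eq:F} fails for every $K$ and every choice of rates $\tau(i)\le1$.

Theorem~\ref{thm:kernel} still applies, with $L_k=1+h/(k+1)$ and $\log\Lambda_{k,n}\le(2h+\alpha)\log\frac{n+1}{k+1}$. If $\eps_j=O((j+1)^{-\alpha-1})$, it gives
\[
|z_n|\le n^{-\alpha}\exp\big(O(\sqrt{\log n})\big).
\]

The picture changes if only a fixed Lipschitz constant $L>1$ is known. Let $R=0$ and $\eps_j=L^{-\gamma j}$ with $\gamma>0$. We claim that
\begin{equation}\label{eq:exponent}
u_n=n^{-\alpha+\nu(\gamma)+o(1)},\qquad\nu(\gamma)=\frac{\log c_0}{\log(1+\gamma)} .
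\end{equation}
Indeed, \eqref{eq:v2} holds with $W_{k,n}=\Theta(n^\alpha L^{n-(1+\gamma)k})$, uniformly in $k<n$. For $0<\gamma'<\gamma$, the choice $k=\lfloor n/(1+\gamma')\rfloor$ gives $v_n\le c_0v_k+O(1)$. Hence $v_n=O(n^{\nu(\gamma')})$.

For $\gamma''>\gamma$, the indices $k<n/(1+\gamma'')$ make $W_{k,n}$ exponentially large, so they are not minimizers for large $n$. Thus $v_n\ge c_0v_k$ for some $k$ with $n/(1+\gamma'')\le k<n$. Since $v_k>0$ for $k\ge1$, induction gives $v_n=\Omega(n^{\nu(\gamma'')})$. This proves \eqref{eq:exponent}.

When $c_0>(1+\gamma)^\alpha$, exponentially decaying disturbances can therefore cause divergence. Under \eqref{eq:F}, the same disturbances leave the rate $O(n^{-\alpha})$ unchanged.

\subsection{Example: Time-Invariant and Quantized Iterations}
A time-invariant algorithm that satisfies \eqref{eq:R} with $\rho_{0,n}\to0$ converges linearly, since some fixed number of steps halves $D$. Sublinear time-invariant algorithms thus require a nonlinear $\beta$.

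In the norm case, take $\beta_{k,n}(r)=\min\{r,B_{n-k}\}$ and $\eps_k=\eps>0$. Take $\omega_k(s)=Ls+Q$ for $s>0$, with $L\ge1$ and $Q\ge0$. Put
\[
s_m=S_{0,m}(0)=L^{m-1}\eps+(\eps+Q)\sum_{i=0}^{m-2}L^i .
\]
Since $S_{k,k+m}(s)\ge s+s_m$, the infimum in \eqref{eq:u} is attained at $r=u_k$. Hence $u_n=\min_{1\le m\le n}\{\min\{u_{n-m},B_m\}+s_m\}$. Using $s_1=\eps$ and $s_m\ge m\eps$, induction gives
\[
u_n=\min\Big\{R+n\eps,\ \min_{1\le m\le n}(B_m+s_m)\Big\}.
\]

The exact error floor is therefore $\min_m(B_m+s_m)$. Let $B_m=m^{-\alpha}$ and $\delta=\eps+Q\to0$. For $L=1$ the floor is $\Theta(\delta^{\alpha/(\alpha+1)})$, which agrees with the exponent in \cite{Ho} when $Q=0$. For any fixed $L>1$ it is $\Theta((\log(1/\delta))^{-\alpha})$.

\section{Conclusions}\label{sec:concl}
A nominal guarantee and a modulus of continuity determine the worst-case error of a disturbed algorithm, measured in norm, through the recursion \eqref{eq:u}. For Lipschitz algorithms, the recursion identifies when the bound of \cite{ETM} holds, its asymptotically optimal gain, and the sharp correction that is needed when it fails. A Dini condition at the equilibrium removes the correction, and no weaker modulus does. All results concern arbitrary disturbances of given size. We have not addressed the further cancellation that zero-mean noise can provide.

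\appendix
\section{Analysis of Differentiable Dynamics}\label{app:dini}

Put $\sigma_k=\tau(k)^{1/p}\in[\tmin,1]$ and $\sigma_{k,n}=\rho_{k,n}^{1/p}$. Note that $1-\tau(k)\le p(1-\sigma_k)$. By \eqref{eq:order}, $\mu|x|^p\le D(x)\le M|x|^p$. Hence \eqref{eq:R} gives
\begin{equation}\label{eq:normdecay}
|\phi_{k,n}(x)|\le C_1\sigma_{k,n}|x|,\qquad C_1=(c_0M/\mu)^{1/p}\ge1.
\end{equation}

\begin{lemma}\label{lem:incr}
Let Assumption~\ref{ass:smooth} and \eqref{eq:R} hold, and put $C_2=pC_1/\tmin$. If $|x|,|y|\le r$, then
\[
|\phi_{k,n}(x)-\phi_{k,n}(y)|\le C_1\sigma_{k,n}\exp\Big(C_2\int_{\sigma_{k,n}}^1\chi(C_1rs/\tmin)\,\frac{ds}s\Big)|x-y| .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:normdecay} and \eqref{eq:lin}, $f_k(0)=0$ and $f_k$ has derivative $A_k$ at $0$. The chain rule and \eqref{eq:normdecay} give $\|A_{n-1}\cdots A_k\|\le C_1\sigma_{k,n}$.

Let $\Delta_j=\phi_{k,j}(x)-\phi_{k,j}(y)$. Then
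\[
|\Delta_{j+1}-A_j\Delta_j|\le p(1-\sigma_j)\,\chi(C_1r\sigma_{k,j})\,|\Delta_j| .
\]
Variation of constants shows that $\delta_j=|\Delta_j|/\sigma_{k,j}$ satisfies
\[
\delta_n\le C_1\delta_k+\sum_{j=k}^{n-1}\gamma_j\delta_j,\qquad\gamma_j=C_2(1-\sigma_j)\,\chi(C_1r\sigma_{k,j}).
\]
By induction, $\delta_n\le C_1\delta_k\prod_{j=k}^{n-1}(1+\gamma_j)$. We have $1-\sigma_j\le\log(1/\sigma_j)$, and $\sigma_{k,j}\le s/\tmin$ for $s\ge\sigma_{k,j+1}$. Therefore
\[
\gamma_j\le C_2\int_{\sigma_{k,j+1}}^{\sigma_{k,j}}\chi(C_1rs/\tmin)\,\frac{ds}{s}.
\]
Summing over $j$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dini}(i)]
We first show that the trajectory is bounded. Put $s_0=\tmin/(2C_1)$, and suppose that $\sigma_{k,n}\ge s_0$. By Lemma~\ref{lem:incr}, for $k\le j<n$ the map $\phi_{j+1,n}$ is globally Lipschitz with constant $C_3\sigma_{j+1,n}$, where $C_3=C_1s_0^{-C_2\sup\chi}$. We have
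\[
z_n-\phi_{k,n}(z_k)=\sum_{j=k}^{n-1}\big(\phi_{j+1,n}(z_{j+1})-\phi_{j+1,n}(f_j(z_j))\big).
\]
Moreover $\eps_j\le pR(1-\sigma_j)$ and $\sum_{j=k}^{n-1}\sigma_{j+1,n}(1-\sigma_j)=1-\sigma_{k,n}\le1$. Hence
\[
|z_n|\le C_1\sigma_{k,n}|z_k|+pC_3R .
\]
Let $k$ be the largest index below $n$ with $\sigma_{k,n}\le1/(2C_1)$, or $k=0$ if there is none. In both cases $\sigma_{k,n}\ge s_0$, and so $|z_n|\le\max\{|z_k|/2,\,C_1R\}+pC_3R$. By induction, $|z_n|\le R_1:=2(C_1+pC_3)R$ for all $n$.

All points $z_{j+1}$ and $f_j(z_j)$ thus lie in the ball of radius $r=R_1+R$. On this ball, Lemma~\ref{lem:incr} shows that $\phi_{k,n}$ is Lipschitz with constant $C_4\sigma_{k,n}$, where
\[
C_4=C_1\exp\Big(C_2\int_0^1\chi(C_1rs/\tmin)\,\frac{ds}s\Big)<\infty .
\]
By \eqref{eq:order} and \eqref{eq:normdecay}, $D\circ\phi_{k,n}$ is Lipschitz on the ball with constant $L_V\rho_{k,n}$, where $L_V=M(C_1r)^{p-1}C_4$. The identity
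\[
D(z_n)=D(\phi_{0,n}(z_0))+\sum_{j=0}^{n-1}\Big(D\big(\phi_{j+1,n}(z_{j+1})\big)-D\big(\phi_{j+1,n}(f_j(z_j))\big)\Big)
\]
and \eqref{eq:R} now give \eqref{eq:B} with $C=c_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dini}(ii)]
Choose an integer $P\ge1$ with $q=\tau^{-1/P}\le c_0$. For $x>0$ put
\[
\tilde\chi(x)=\int_{x/2}^x\chi(s)\,\frac{ds}s,\qquad\psi(x)=\sin^2\Big(\frac{\pi\log x}{\log q}\Big),\qquad f(x)=\tau x\big(1+\eta\,\tilde\chi(x)\psi(x)\big),
\]
and extend $f$ to an odd function. We have
\[
\chi(x/2)\log2\le\tilde\chi(x)\le\chi(x),\qquad0\le x\tilde\chi'(x)\le\chi(x),\qquad|x\psi'(x)|\le\pi/\log q .
\]
Hence $f\in C^1(\R)$ and $|f'(x)-\tau|\le\eta(2+\pi/\log q)\chi(|x|)$. For small $\eta>0$, condition \eqref{eq:lin} holds with $A_k=\tau$, and $\tau/2\le f'\le(1+\tau)/2$. So $f(x)=x-\ell'(x)$ for a function $\ell\in C^2(\R)$ with $(1-\tau)/2\le\ell''\le1$.

The map $f$ is increasing and $f(q^i)=\tau q^i=q^{i-P}$. For $x\in(q^{i-1},q^i]$ this gives $0<f^m(x)\le\tau^mq^i\le c_0\tau^mx$. Thus \eqref{eq:R} holds.

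Let $z_0=1$, $z_{k+1}=f(z_k)+\tau^{k+1}w_k$ with $w_k\ge0$, and $y_k=z_k/\tau^k$. Since $\psi(\tau x)=\psi(x)$,
\[
y_{k+1}=y_k\big(1+\eta\,\tilde\chi(\tau^ky_k)\psi(y_k)\big)+w_k .
\]
Suppose that $y_k\in(q^{i-1},q^i]$ and that no further disturbance is applied. Then the sequence is nondecreasing and bounded by $q^i$. Its limit is $q^i$. Otherwise $\psi(y_n)$ would tend to a positive limit, and the increments would eventually be at least a positive multiple of $\chi(\tau^n/2)$. These numbers are not summable, because $\int_0^1\chi(r)\,dr/r=\infty$.

We construct the disturbance in stages $s=1,2,\dots$. At the start of stage $s$, let $q^i$ be the smallest power of $q$ that is at least the current value. Apply no disturbance until the value exceeds $q^i-2^{-s}$, and then apply $w_k=2^{-s}$ once. After that step the value exceeds $q^i$. Each stage passes a new power of $q$, so $y_n\to\infty$, while $\sum_kw_k=1$. The bound \eqref{eq:B} would give $y_n\le C+L_V$ for all $n$, a contradiction.
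\end{proof}

\end{document}
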